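# Quasi-Polynomial Inference of Fenced Invariants That Are Short Sums of Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CDNF-ITP algorithm of Feldman and Shoham finds an inductive invariant in polynomially many SAT calls when some invariant satisfies the forwards fence condition and has both a short CNF and a short DNF. We ask which invariants this algorithm can actually handle. We prove that, under the same fence condition, the unmodified algorithm makes quasi-polynomially many SAT calls whenever the invariant is a real linear combination of quasi-polynomially many cubes. Such an invariant, over $n$ variables, may need size $2^{\Omega(\sqrt n)}$ in both CNF and DNF. Conversely, if the algorithm and its backwards dual both have quasi-polynomial worst-case cost on an invariant, then that invariant is such a combination. These results rest on a theorem about Boolean functions: on a logarithmic scale, and up to powers of $\log n$, the number of cubes needed is polynomially related to the size of the largest subcube fooling set of the function or of its negation. In particular, Boolean functions that are short sums of cubes have quasi-polynomial depth-three formulas.

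## 1 Introduction

Complexity guarantees for SAT-based invariant inference usually assume that the system has an invariant with a short CNF or a short DNF. For an algorithm such as IC3 [2], whose output is a CNF, an assumption of this kind is unavoidable.

The algorithm CDNF-ITP of Feldman and Shoham [9] has a richer output. Following Bshouty's monotone theory [3], it builds a conjunction of *monotonizations*, each of them a DNF. If an invariant $I$ over $n$ variables satisfies the forwards fence condition (§3), the algorithm needs $O(n^2\,|I|_{\rm cnf}\,|I|_{\rm dnf})$ SAT calls. Yet it never constructs a CNF or a DNF of $I$, so it is not clear that either must be short. This paper asks:

> On which invariants is CDNF-ITP efficient?

The class treated in [9] is closed under negation, which lets the guarantee carry over to the backwards dual of the algorithm. We identify the largest class closed under negation on which the worst-case cost is quasi-polynomial.

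***Sums of cubes.*** Let $|I|_{\rm sum}$ be the least number of cubes (conjunctions of literals) of which $I$ is a real linear combination. We prove that if $I$ is forwards fenced and $|I|_{\rm sum}\le m$, then CDNF-ITP finds an invariant in $2^{\mathrm{polylog}(mn)}$ SAT calls, whichever models the solver returns. This covers disjoint DNFs, DNFs in which each state satisfies polylogarithmically many terms, and Boolean combinations of polylogarithmically many of these.

The gain over the earlier bound can be large. We exhibit a system whose only inductive invariant is fenced, is a sum of $O(\sqrt n)$ cubes, and needs size $2^{\Omega(\sqrt n)}$ in both CNF and DNF. The exponents in our bound are large and not optimized, so the improvement is asymptotic. We also show that the bound cannot be made polynomial.

***Fooling sets.*** The counterexamples that CDNF-ITP blocks form a *fooling set*: they lie outside $I$, and the subcube spanned by any two of them meets $I$. The largest fooling set determines the worst-case number of iterations. The usual upper bound on a fooling set is the CNF size, and the difficulty is to find a bound when no short CNF exists. We do so through an entropy argument, which extracts from a large fooling set a restriction that simplifies every cube of the sum but leaves the function highly sensitive.

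Our contributions are as follows.

- We determine the worst-case number of iterations of CDNF-ITP on every invariant, and characterize the invariants on which both it and its dual are quasi-polynomial (§4).
- We prove that short sums of cubes have quasi-polynomial fooling sets and monotonizations. This gives quasi-polynomial monotone bases and depth-three formulas (§5).
- We prove that a formula is a quasi-polynomial sum of cubes if both it and its negation have only small fooling sets (§6).

Notation and background appear in §2 and §3, and related work in §8.

## 2 Preliminaries

There are $n\ge2$ propositional variables, and a *state* is a valuation to them. We identify a formula with its set of models and with its $\{0,1\}$-valued indicator. Logarithms and entropies are in base 2.

***Transition systems.*** A transition system is a triple $(\mathit{Init},\delta,\mathit{Bad})$. An *inductive invariant* contains $\mathit{Init}$, is disjoint from $\mathit{Bad}$, and is closed under $\delta$. We write $R_s$ for the states reachable in at most $s$ steps. As in [9], an inductiveness check or a bounded model checking query counts as one SAT call.

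***Cubes.*** A *cube* is a consistent conjunction of literals, possibly empty. Two cubes *conflict* if one contains the negation of a literal of the other. The projection $\pi_C(x)$ is obtained from the state $x$ by making the literals of the cube $C$ true. The interval $[x,y]$ is the set of states that agree with $x$ and $y$ wherever these two agree. A cube *lies between* $x$ and $y$ if each of its literals holds in $x$ or in $y$.

***Sizes.*** $|\varphi|_{\rm cnf}$ and $|\varphi|_{\rm dnf}$ are the least numbers of clauses and of terms in a CNF and a DNF for $\varphi$. The *sum size* $|\varphi|_{\rm sum}$ is the least size of a set $P$ of cubes such that
$$\varphi(x)=\sum_{c\in P}\alpha_c\,c(x)\quad\text{for all states }x,$$
for some real coefficients $\alpha_c$. This measure is called generalized sparsity in [5,6]. Note that $|\neg\varphi|_{\rm sum}\le|\varphi|_{\rm sum}+1$.

***Sensitivity.*** A variable is *sensitive* at $z$ for a Boolean function $g$ if flipping it in $z$ changes the value of $g$. Let $\mathrm{sens}(g)$ be the largest number of variables sensitive at one state, and $\deg(g)$ the degree of the real multilinear polynomial of $g$. We use the theorems of Nisan and Szegedy [15] and of Huang [12], respectively:
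$$\mathrm{sens}(g)\le 2\deg(g)^2,\tag{1}$$
$$\mathrm{sens}(g)\ge\sqrt{\deg(g)}.\tag{2}$$

## 3 Background: Monotonization and CDNF-ITP

For a state $b$, the *monotonization* $\mathcal M_b(\varphi)$ of [3] is given by
$$x\models\mathcal M_b(\varphi)\iff[b,x]\cap\varphi\neq\emptyset.\tag{3}$$
A set of states $B$ is a *monotone basis* for $\varphi$ if $\varphi\equiv\bigwedge_{b\in B}\mathcal M_b(\varphi)$.

Call a model $z$ of $\varphi$ *locally $b$-minimal* if every variable on which $z$ and $b$ differ is sensitive at $z$. Let $\mathit{cube}_b(z)$ consist of the literals that are true in $z$ and false in $b$. Then $z\in[b,x]$ iff $x\models\mathit{cube}_b(z)$. Moreover, a model in $[b,x]$ nearest to $b$ is locally $b$-minimal. Therefore
$$\mathcal M_b(\varphi)\equiv\bigvee\{\mathit{cube}_b(z)\mid z\text{ is locally $b$-minimal}\}.\tag{4}$$
This DNF is *unate*: each variable occurs in only one polarity.

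An inductive invariant $I$ is *$s$-forwards fenced* [8] if every state of $I$ that has a Hamming neighbor outside $I$ belongs to $R_s$. The algorithm of [9] is the following.

```text
CDNF-ITP(Init, δ, Bad, s):
    if R_s meets Bad: report unsafe
    φ ← ¬Bad
    while there is a transition (σ, σ′) with σ ⊨ φ and σ′ ⊭ φ:
        if σ ∈ R_s: restart with a larger s
        φ ← φ ∧ Monotonize(R_s, σ)
    return φ
```

We use only the following facts about it.

**Theorem 1 ([9, §4–5]).** *Let $I$ be a satisfiable $s$-forwards fenced invariant. Then CDNF-ITP returns an inductive invariant without restarting. In every iteration $\sigma\not\models I$, and* Monotonize *returns $\mathcal M_\sigma(I)$ using $O(n^2|\mathcal M_\sigma(I)|_{\rm dnf})$ SAT calls.*

The *dual* algorithm runs CDNF-ITP on the reversed system $(\mathit{Bad},\delta^{-1},\mathit{Init})$ and negates the result. It applies when $I$ is *backwards fenced*, which means that $\neg I$ is forwards fenced in the reversed system.

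## 4 Inference of Sums of Cubes

In this section we state the main theorem and reduce it to two statements about Boolean functions.

**Definition 1 (Cost).** For a non-constant formula $I$, $\mathrm{cost}(I)$ is the largest number of SAT calls that CDNF-ITP makes, over all systems and bounds $s$ for which $I$ is an $s$-forwards fenced invariant, and over all answers of the solver.

The worst-case cost of the dual algorithm, over systems in which $I$ is backwards fenced, is then $\mathrm{cost}(\neg I)$.

**Theorem 2.** *Let $I$ be a non-constant formula.*

1. *If $|I|_{\rm sum}\le m$, where $m\ge2$, then $\mathrm{cost}(I)$ and $\mathrm{cost}(\neg I)$ are at most $2^{O(\log^{50}m\,\log^{12}n)}$.*
2. *If $\mathrm{cost}(I)\le T$ and $\mathrm{cost}(\neg I)\le T$, then $|I|_{\rm sum}\le(n+1)^{9\log^2(2T)}$.*

*Hence CDNF-ITP and its dual both have worst-case cost $2^{\mathrm{polylog}(n)}$ on a family of invariants iff that family has sum size $2^{\mathrm{polylog}(n)}$.*

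A DNF with $t$ terms, at most $j$ of which hold in any one state, has sum size at most $(t+1)^j$ by inclusion–exclusion. So does any Boolean combination of $j$ formulas of sum size at most $t$, as is seen by expanding its multilinear polynomial.

**Example 1.** There are $N\ge4$ processes. Each pair shares a fork, and one variable records which of the two holds it. There is also a flag $\mathit{busy}$, so $n=\binom N2+1$. Let the cube $c_v$ say that process $v$ holds all its forks. At most one $c_v$ is true, so $S=\sum_vc_v$ is Boolean; it is the sink function of [7]. A transition passes one fork, and toggles $\mathit{busy}$ exactly when this changes $S$. Let
$$I=(\mathit{busy}\leftrightarrow S)=\neg\mathit{busy}+\sum_v(\mathit{busy}\land c_v)-\sum_v(\neg\mathit{busy}\land c_v).$$
Take one state of $I$ as $\mathit{Init}$ and one state outside $I$ as $\mathit{Bad}$. Every state of $I$ is reachable within $n$ steps, and every other state can reach $\mathit{Bad}$. So $I$ is the only inductive invariant, and it is $n$-forwards fenced.

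A term that implies $\neg S$ must deny some fork to each process, so it has at least $N$ literals. The formula $\neg S$ holds in a fraction $1-N2^{1-N}\ge\frac12$ of the valuations. Thus $|S|_{\rm cnf}=|\neg S|_{\rm dnf}\ge2^{N-1}$. Fixing $\mathit{busy}$ to each of its values shows that $|I|_{\rm cnf},|I|_{\rm dnf}\ge2^{N-1}$.

Any algorithm that outputs a CNF or a DNF over the state variables therefore needs time $2^{\Omega(\sqrt n)}$, and the bound of [9] is at least this large. In contrast, $|I|_{\rm sum}\le2N+1$, so CDNF-ITP makes $2^{\mathrm{polylog}(n)}$ SAT calls.

The proof of Theorem 2 goes through two parameters. The first was introduced by Čepek, Kučera and Savický [4] as a lower bound on CNF size.

**Definition 2 (Fooling Set).** A *fooling set* of $\varphi$ is a set $F$ of states falsifying $\varphi$ such that $[x,y]\cap\varphi\ne\emptyset$ for all distinct $x,y\in F$. Let $\mathrm{ess}(\varphi)$ be the largest size of a fooling set, and let $\mathrm{mon}(\varphi)=\max_b|\mathcal M_b(\varphi)|_{\rm dnf}$.

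**Lemma 1.** *For non-constant $I$, the largest number of iterations among the runs in Definition 1 is $\mathrm{ess}(I)-1$ or $\mathrm{ess}(I)$, and*
$$\mathrm{ess}(I)\le\mathrm{cost}(I)\le O\big(n^2\,\mathrm{ess}(I)\,\mathrm{mon}(I)\big).$$

*Proof.* Let $\sigma_1,\sigma_2,\dots$ be the states blocked in a run. By Theorem 1 they falsify $I$, and $\sigma_j\models\mathcal M_{\sigma_i}(I)$ for $i<j$. By (3) they are distinct and form a fooling set. Together with Theorem 1, this gives the upper bounds.

For the lower bounds, let $\{\sigma_1,\dots,\sigma_e\}$ be a largest fooling set. Take $\mathit{Init}=I$ and $\mathit{Bad}=\{\sigma_1\}$, with transitions $(\sigma_{i+1},\sigma_i)$ for $1\le i<e$. Then $I$ is a forwards fenced invariant for every $s$. By (3), $\mathcal M_{\sigma_i}(I)$ excludes $\sigma_i$ and no other $\sigma_j$. So the algorithm blocks $\sigma_2,\dots,\sigma_e$ in turn, in $e-1$ iterations and with $e$ inductiveness checks. ∎

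*Proof of Theorem 2.* For part 1, combine the upper bound of Lemma 1 with Theorem 3 (§5), applied to $I$ and to $\neg I$. For part 2, Lemma 1 gives $\mathrm{ess}(I)+\mathrm{ess}(\neg I)\le2T$, and Theorem 4 (§6) applies. ∎

**Remark 1 (No polynomial bound).** Let $g$ be the three-bit not-all-equal function composed with itself to depth $h$, as in [15]. It has $k=3^h$ inputs and degree $2^h$. It is 0 at the zero vector and 1 at every unit vector. Put
$$I=g(p_{11}\land p_{12},\dots,p_{k1}\land p_{k2}).$$
Then $|I|_{\rm sum}\le m:=(k+1)^{2^h}$. The $2^k$ states with exactly one true variable in each pair form a fooling set: if two of them differ on a pair, making that pair all true in either one gives a model of $I$ in their interval. So for large $h$ we have $n\le m$ and $\mathrm{cost}(I)\ge2^{3^h}\ge2^{\log^{1.5}m}$.

## 5 Fooling Sets of Short Sums of Cubes

This section proves the main technical result.

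**Theorem 3.** *If $|\varphi|_{\rm sum}\le m$, where $m\ge2$, then*
$$\mathrm{mon}(\varphi)\le2^{O(\log^3m\,\log^2n)}\qquad\text{and}\qquad\mathrm{ess}(\varphi)\le2^{O(\log^{50}m\,\log^{12}n)}.$$

Fix a representation $\varphi=\sum_{c\in P}\alpha_cc$ with $|P|\le m$. Say that a cube $C$ *repairs* a state $x$ if $\pi_C(x)\models\varphi$.

We first show that the models separating the members of a fooling set can be described by a small family of repairs (§5.1). From a large fooling set we then obtain a state with many repairs that rarely conflict with each other (§5.2, §5.3). Switching a random selection of these repairs on and off gives a function of high sensitivity and low degree, contrary to (1) (§5.4).

### 5.1 A Small Family of Repairs

**Lemma 2.** *There is a set $\mathcal U$ of cubes with $\log|\mathcal U|=O(\log^3m\log^2n)$ that contains $P$, the empty cube and all single literals, and has the following property. For every state $z$, some $C\in\mathcal U$ holds in $z$ and mentions every variable that is sensitive at $z$ for $\varphi$.*

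*Proof.* Let $\Delta=\lceil\log m\rceil$ and $K=9\Delta^2$. Let $\mathcal U_1$ consist of the single literals and of all cubes obtained from a member of $P$ by deleting at most $\Delta$ literals. Then $|\mathcal U_1|\le2n+m(n+1)^\Delta$.

We claim that for every nonempty set $V$ of variables sensitive at $z$, some member of $\mathcal U_1$ holds in $z$ and mentions at least $|V|/(2K)$ variables of $V$. If $|V|\le2K$, a single literal suffices.

Otherwise, suppose that the claim fails. Choose a uniformly random $K$-subset $R\subseteq V$, and fix the variables outside $R$ as in $z$. Any $j$ given variables all lie in $R$ with probability at most $(K/|V|)^j$. Consider $c\in P$.

- If $z$ violates more than $\Delta$ literals of $c$, then $c$ restricts to 0 except with probability at most $2^{-\Delta-1}$.
- Otherwise, the literals of $c$ that hold in $z$ form a member of $\mathcal U_1$, so they mention fewer than $|V|/(2K)$ variables of $V$. The probability that $\Delta+1$ of these variables lie in $R$ is at most $(|V|/2K)^{\Delta+1}(K/|V|)^{\Delta+1}=2^{-\Delta-1}$. Outside this event, $c$ restricts to degree at most $2\Delta$.

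By a union bound over $P$, some $R$ leaves a function of degree at most $2\Delta$ and sensitivity $K>8\Delta^2$. This contradicts (1) and proves the claim.

Apply the claim repeatedly to the sensitive variables not yet mentioned. None remain after $\lceil2K\ln n\rceil+1$ rounds. Let $\mathcal U$ consist of the consistent conjunctions of at most this many members of $\mathcal U_1$. ∎

From now on, $\kappa=\log|\mathcal U|\ge1$.

**Lemma 3.** *For every state $b$ there are at most $2^\kappa$ locally $b$-minimal models, so $\mathrm{mon}(\varphi)\le2^\kappa$. If $x,y$ are distinct members of a fooling set, then some $C\in\mathcal U$ lies between $x$ and $y$ and repairs $x$.*

*Proof.* If $z$ is locally $b$-minimal and $C$ is its cube from Lemma 2, then $z=\pi_C(b)$. With (4), this proves the first claim.

For the second, let $z$ be a model in $[x,y]$ nearest to $x$. It is locally $x$-minimal, so $z=\pi_C(x)$ for its cube $C$. Since $C$ holds in $z\in[x,y]$, it lies between $x$ and $y$. ∎

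### 5.2 Predicting Violated Literals

For every ordered pair of conflicting cubes $C,c\in\mathcal U$, fix a literal $\ell(C,c)\in c$ whose negation belongs to $C$.

If $C$ lies between $x$ and $y$, then at least one of these states violates $\ell(C,c)$. We need more than this: a set $G\subseteq\mathcal U$ of cubes $c$ for which we can predict, better than chance, that $x$ violates it. The following score measures the quality of such a prediction:
$$
\mathrm{score}_{C,G}(x,c)=
\begin{cases}
0&\text{if $C,c$ do not conflict},\\
-1/5&\text{if they conflict and }c\notin G,\\
4/5&\text{if they conflict, }c\in G\text{ and }x\not\models\ell(C,c),\\
-6/5&\text{if they conflict, }c\in G\text{ and }x\models\ell(C,c).
\end{cases}
$$
For a parameter $0<\varepsilon\le1$ we add a small reward for repairing $x$:
$$\mathrm{gain}_{C,G}(x,c)=\mathrm{score}_{C,G}(x,c)+\varepsilon\left(\mathbf 1[C\text{ repairs }x]-\tfrac14\right).$$
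The gain always lies in $[-2,2]$.

**Lemma 4.** *There is $L=O(\kappa^5/\varepsilon^6)$ for which the following holds. Let $F$ be a fooling set with $|F|\ge2^L$, and let $w_x$ be a probability distribution on $\mathcal U$ for each $x\in F$. Then there are a cube $C\in\mathcal U$ lying between two states of $F$, a set $G\subseteq\mathcal U$, and a set $X\subseteq F$ with $|X|\ge2^{-L}|F|$, such that*
$$\mathbb E_{c\sim w_x}\,\mathrm{gain}_{C,G}(x,c)\ge0\quad\text{for every }x\in X.$$

*Proof.* Write $\mathbb H$ for entropy, $\mathbb I$ for mutual information, and $h$ for the binary entropy function. Recall that $2\min(\beta,1-\beta)\le h(\beta)\le2\sqrt\beta$. Set
$$t=\left\lceil\frac{10^{12}\kappa^3}{\varepsilon^4}\right\rceil,\qquad\tau=\sqrt{\frac\kappa t},\qquad\lambda=\frac{\varepsilon}{1000\,t\kappa},\qquad L=\frac{48(\kappa/\lambda+1)}{\varepsilon}+2t\kappa.$$

*Step 1: a distribution on $F$.* For a distribution $\nu$ on $F$, draw $x\sim\nu$ and $u\sim w_x$, and let
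$$\Psi(\nu)=\mathbb H(u)+\lambda\big(\log|F|-\mathbb H(x)\big).$$
Fix a minimizer $\nu$, which exists by compactness. The uniform distribution has $\Psi\le\kappa$, so
$$\mathbb H(x)\ge\log|F|-\kappa/\lambda.\tag{5}$$
Let $Z$ be any finite random variable that is independent of $u$ given $x$. Conditioning $\nu$ on a value of $Z$ cannot decrease $\Psi$. Averaging over these values gives
$$\mathbb I(u;Z)\le\lambda\,\mathbb I(x;Z)\le\lambda\,\mathbb H(Z).\tag{6}$$

*Step 2: two states that share a sample.* Draw $x\sim\nu$, and then $U=(u_1,\dots,u_t)$ independently from $w_x$. Draw $y$ from the conditional distribution of $x$ given $U$, independently of $x$ given $U$. The triples $(x,y,U)$ and $(y,x,U)$ have the same distribution. Let $u\sim w_x$ be one more sample, independent of everything else given $x$.

For each unordered pair of distinct states of $F$, use Lemma 3 to fix a cube of $\mathcal U$ that lies between them and repairs at least one of them. Let $C$ be the cube fixed for $\{x,y\}$, or the empty cube if $x=y$.

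By (5) and Fano's inequality,
$$\log|F|-\kappa/\lambda-t\kappa\le\mathbb H(x\mid U)=\mathbb H(x\mid U,y)\le1+\Pr[x\ne y]\log|F|.$$
Since $\log|F|\ge L$, it follows that $\Pr[x\ne y]\ge2/3$. By symmetry,
$$\Pr[C\text{ repairs }x]\ge1/3.\tag{7}$$

Let $e_i$ indicate that $C$ conflicts with $u_i$. Let $a_i$ indicate that $e_i=1$ and $x\models\ell(C,u_i)$. Define $b_i$ in the same way for $y$. Since $C$ lies between $x$ and $y$,
$$a_i+b_i\le e_i,\qquad\text{and by symmetry}\qquad\mathbb E\,a_i=\mathbb E\,b_i.\tag{8}$$
Put $Z_i=(C,u_1,a_1,\dots,u_{i-1},a_{i-1})$. This variable takes at most $2^{2t\kappa}$ values.

*Step 3: each $u_i$ behaves almost like a fresh sample.* Given $x$, the bits $a_{<i}$ are determined by $C$ and $u_{<i}$, and the samples are independent. Hence
$$\sum_i\mathbb I(u_i;Z_i\mid x)=\sum_i\mathbb I(u_i;C\mid x,u_{<i})=\mathbb I(U;C\mid x)\le\kappa.$$
Let $\tau_i$ be the total variation distance between $(x,Z_i,u_i)$ and $(x,Z_i,u)$. Pinsker's inequality and concavity give $\frac1t\sum_i\tau_i\le\tau$.

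The pairs $(Z_i,u_i)$ and $(Z_i,u)$ can be coupled so that their first components agree and their second components differ with probability at most $\tau_i$. By Fano's inequality,
$$\mathbb H(u\mid Z_i)-\mathbb H(u_i\mid Z_i)\le2\sqrt{\tau_i}+\tau_i\kappa.$$
Since $\mathbb H(u_i)=\mathbb H(u)$, inequality (6) now gives
$$\frac1t\sum_i\mathbb I(u_i;Z_i)\le2\lambda t\kappa+2\sqrt\tau+\tau\kappa.\tag{9}$$

*Step 4: the bits $a_i$ have low entropy.* Let $a=(a_1,\dots,a_t)$. Because $x$ and $y$ are independent given $U$,
$$\mathbb I(a;y\mid U,C)\le\mathbb I(x;y\mid U,C)\le\mathbb I(x;y\mid U)+\mathbb H(C)\le\kappa.$$
Given $(U,C,y)$, all the $e_i$ and $b_i$ are known, and $a_i$ can be nonzero only where $e_i-b_i=1$. By (8),
$$\mathbb H(a\mid U,C)\le\kappa+\sum_i\mathbb E[e_i-a_i].$$
The chain rule gives
$$\sum_i\mathbb H(a_i\mid Z_i,u_i)=\mathbb H(a\mid U,C)+\mathbb H(U\mid C)-\sum_i\mathbb H(u_i\mid Z_i)\le\mathbb H(a\mid U,C)+\sum_i\mathbb I(u_i;Z_i).$$

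Let $\beta_i=\Pr[a_i=1\mid Z_i,u_i]$. The bit $e_i$ is determined by $(Z_i,u_i)$, and $\beta_i=0$ when $e_i=0$. So the last two displays and (9) yield
$$\frac1t\sum_i\mathbb E\big[e_i(1-\beta_i-h(\beta_i))\big]\ge-\left(\frac\kappa t+2\lambda t\kappa+2\sqrt\tau+\tau\kappa\right)\ge-\frac\varepsilon{200}.$$
By (8) we also have $\mathbb E[e_i(1-2\beta_i)]\ge0$. Add these inequalities, and use
$$2-3\beta-h(\beta)\le\tfrac52\left(\max(1-2\beta,0)-\tfrac15\right),$$
which follows from $h(\beta)\ge2\min(\beta,1-\beta)$. The result is
$$\frac1t\sum_i\mathbb E\Big[e_i\left(\max(1-2\beta_i,0)-\tfrac15\right)\Big]\ge-\frac\varepsilon{500}.\tag{10}$$

*Step 5: the prediction.* Given $Z_i$, let $G_i$ be the set of possible values of $u_i$ for which $\beta_i<\frac12$. The $i$th expectation in (10) is exactly $\mathbb E\,\mathrm{score}_{C,G_i}(x,u_i)$. Scores range over an interval of length 2, so replacing $u_i$ by $u$ loses at most $2\tau_i$. Thus some index $i$, which we now fix, satisfies
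$$\mathbb E\,\mathrm{score}_{C,G_i}(x,u)\ge-\varepsilon/500-2\tau\ge-\varepsilon/24.$$
By (7), $\mathbb E\,\mathrm{gain}_{C,G_i}(x,u)\ge\varepsilon/24$.

Put $\Gamma(x,Z_i)=\mathbb E_{c\sim w_x}\mathrm{gain}_{C,G_i}(x,c)$. As $\Gamma\le2$, we have $\Pr[\Gamma\ge0]\ge\varepsilon/48$. Let $X^*$ be the set of states of $F$ for which $\Gamma\ge0$ at some possible value of $Z_i$. Then $\nu(X^*)\ge\varepsilon/48$. Also,
$$\mathbb H(x)\le1+\nu(X^*)\log|X^*|+(1-\nu(X^*))\log|F|.$$
With (5), this gives $\log(|F|/|X^*|)\le48(\kappa/\lambda+1)/\varepsilon$.

Finally, one value of $Z_i$ serves at least a $2^{-2t\kappa}$ fraction of $X^*$. This value determines $C$ and $G=G_i$, and the states it serves form $X$. ∎

### 5.3 Many Compatible Repairs

Lemma 4 controls an average cube under arbitrary weights. The multiplicative weights method [10] turns this into control over every cube.

**Lemma 5.** *Let $k=\lceil1024\kappa/\varepsilon^2\rceil$, and suppose that $\varphi$ has a fooling set of size at least $2^{kL}$. Then there are a state $x\not\models\varphi$ and cubes $C_1,\dots,C_k\in\mathcal U$ with the following properties.*

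1. *At least $k/8$ indices $i$ are such that $C_i$ repairs $x$.*
2. *At most $5\varepsilon k^2$ pairs $i<j$ are such that $C_i$ and $C_j$ conflict.*
3. *For $c\in\mathcal U$, split the indices $i$ for which $C_i$ conflicts with $c$ into $A(c)$, where $x\models\ell(C_i,c)$, and $B(c)$, where $x\not\models\ell(C_i,c)$. Then $|A(c)|\le4|B(c)|+5\varepsilon k$.*

*Proof.* Let $\theta=\varepsilon/64$, and let $F_0$ be the fooling set. For $i=1,\dots,k$, apply Lemma 4 to $F_{i-1}$ with
$$w_x(c)\ \propto\ \exp\Big(-\theta\sum_{j<i}\mathrm{gain}_j(x,c)\Big).$$
Denote the resulting cube by $C_i$, the resulting subset by $F_i$, and the associated functions by $\mathrm{score}_i$ and $\mathrm{gain}_i$. The size assumption permits all $k$ applications and leaves $F_k$ nonempty.

Let $\Phi_i(x)=\sum_{c\in\mathcal U}\exp(-\theta\sum_{j\le i}\mathrm{gain}_j(x,c))$. For $x\in F_i$, Lemma 4 and the inequality $e^{-v}\le1-v+v^2$ for $|v|\le1$ give $\Phi_i(x)\le(1+4\theta^2)\Phi_{i-1}(x)$. Also $\Phi_0(x)=2^\kappa$. So for all $x\in F_i$ and $c\in\mathcal U$,
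$$\sum_{j\le i}\mathrm{gain}_j(x,c)\ge-\kappa/\theta-4\theta k\ge-\varepsilon k/8,\tag{11}$$
and consequently
$$\sum_{j\le i}\mathrm{score}_j(x,c)\ge-\varepsilon k.\tag{12}$$

Take any $x\in F_k$. Property 1 is (11) for the empty cube, all of whose scores are 0. For property 3, an index in $A(c)$ scores at most $-1/5$ and an index in $B(c)$ scores at most $4/5$; now apply (12).

For property 2, fix $j$. The cube $C_j$ lies between two states $x',y'\in F_{j-1}$. If $i<j$ and $C_i$ conflicts with $C_j$, then one of $x',y'$ satisfies $\ell(C_i,C_j)$. Therefore
$$\mathrm{score}_i(x',C_j)+\mathrm{score}_i(y',C_j)\le-2/5.$$
By (12), applied to both states, there are at most $5\varepsilon k$ such indices $i$. ∎

### 5.4 A Sensitive Restriction of Low Degree

Different repairs may flip the same variable. We handle this with a standard count, in the style of Razborov's proof of the switching lemma [17].

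**Lemma 6.** *Let $\psi$ be a CNF without negations whose clauses have at most $W$ variables each. Then, for $j\ge1$, the multilinear polynomial of $\psi$ has at most $(2W)^j$ monomials of degree $j$.*

*Proof.* Let $V$ be the set of variables of such a monomial. Setting the other variables to 0 leaves a function of degree $j$. Evaluate it by the following decision tree. Take the first clause not satisfied by the answers so far, and query its first unqueried variable from $V$. Output 0 if there is no such variable, and output 1 if there is no such clause.

Depth is at least degree, so some path queries all of $V$. For each query on this path, record its position in the current clause and its answer. The current clause is determined by the earlier queries and answers, without knowledge of $V$. So the record determines $V$, and there are at most $(2W)^j$ records. ∎

*Proof of Theorem 3.* The bound on $\mathrm{mon}(\varphi)$ follows from Lemmas 2 and 3. For the other bound, set
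$$d=\lceil4\log(12m)\rceil,\qquad\omega=144d^2,\qquad\varepsilon=1/(20\omega^2).$$
We show that $\mathrm{ess}(\varphi)<2^{kL}$. This suffices, because $kL=O(\kappa^6/\varepsilon^8)=O(\log^{50}m\log^{12}n)$.

Suppose otherwise, and take $x,C_1,\dots,C_k$ from Lemma 5. For $c\in P$, define a CNF over new variables $v_1,\dots,v_k$:
$$\psi_c=\bigwedge_{\ell\in c,\ x\not\models\ell}\ \ \bigvee_{i:\ \ell\in C_i}v_i.$$
Each clause has at most $W=5\varepsilon k$ variables. Indeed, the one-literal cube $\neg\ell$ has $A(\neg\ell)=\{i\mid\ell\in C_i\}$ and $B(\neg\ell)=\emptyset$, so property 3 applies.

Choose $R\subseteq\{1,\dots,k\}$ by keeping each index independently with probability $q=\omega/k\le1$. Let $J$ be the set of $i\in R$ for which $C_i$ repairs $x$. We bound four kinds of bad event.

- **Two cubes indexed by $R$ conflict.** By property 2, this has probability at most $5\varepsilon k^2q^2=1/4$.
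- **$|J|<9d^2$.** By property 1, $|J|$ is binomial with mean at least $18d^2$. Chebyshev's inequality bounds the probability by $4/(18d^2)<1/4$.
- **For a given $c\in P$, $R\cap B(c)=\emptyset$ and $|R\cap A(c)|>d$.** Apply Markov's inequality to $(5/4)^{|R\cap A(c)|}$. By independence and property 3, the probability is at most
$$(1-q)^{|B(c)|}(1+q/4)^{|A(c)|}(4/5)^d\le e^{5\varepsilon\omega/4}(4/5)^d\le2(4/5)^d.$$
- **For a given $c\in P$, some monomial of $\psi_c$ of degree above $d$ has all its indices in $R$.** Since $2Wq\le1/2$, Lemma 6 bounds the probability by $\sum_{j>d}(2Wq)^j\le2^{-d}$.

Summed over $P$, the last two kinds have probability at most $3m(4/5)^d\le1/4$. We can therefore fix $R$ so that no bad event occurs.

For $v\in\{0,1\}^J$, let $z(v)$ be obtained from $x$ by making true the literals of all the $C_i$ with $v_i=1$. This is well defined, since these cubes do not conflict. Let $g(v)=\varphi(z(v))$. Then $g$ is 0 at the zero vector and 1 at every unit vector, so $\mathrm{sens}(g)\ge9d^2$.

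On the other hand, set $v_i=0$ outside $J$. For $c\in P$,
$$c(z(v))=\psi_c(v)\prod_i(1-v_i),$$
where the product ranges over those $i\in J$ for which $C_i$ contradicts a literal of $c$ that holds in $x$. There are two cases.

- Some $i$ belongs to $R\cap B(c)$. Then $\ell=\ell(C_i,c)$ is false in $x$. No $C_j$ with $j\in R$ contains $\ell$, as it would conflict with $C_i$. So $\psi_c$ vanishes on $\{0,1\}^J$.
- $R\cap B(c)=\emptyset$. Then the product ranges over a subset of $R\cap A(c)$, so it has at most $d$ factors. Also $\psi_c$ has degree at most $d$ on $\{0,1\}^J$.

Hence $g=\sum_{c\in P}\alpha_c\,c(z(v))$ has degree at most $2d$. By (1), $\mathrm{sens}(g)\le8d^2$, a contradiction. ∎

The theorem has a consequence that does not involve transition systems.

**Corollary 1.** *If $|\varphi|_{\rm sum}\le m$, where $m\ge2$, then $\varphi$ has a monotone basis of size $2^{\mathrm{polylog}(mn)}$, and $\varphi$ is a conjunction of unate DNFs of total size $2^{\mathrm{polylog}(mn)}$. The same holds for $\neg\varphi$.*

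*Proof.* Let $B$ be an inclusion-maximal fooling set. For every $x\not\models\varphi$ there is $b\in B$, possibly $x$ itself, with $[b,x]\cap\varphi=\emptyset$. By (3), $\varphi\equiv\bigwedge_{b\in B}\mathcal M_b(\varphi)$. Theorem 3 bounds $|B|$, and Lemma 3 bounds the size of each DNF (4). ∎

**Remark 2 (Bshouty's algorithm).** Bshouty's CDNF learner [3], reproduced in the appendix of [9], also runs in time $2^{\mathrm{polylog}(mn)}$ on targets of sum size at most $m$, using equivalence and membership queries. Its hypothesis is $\bigwedge_iH_i$, where $H_i$ implies $\mathcal M_{b_i}(\varphi)$ and the $b_i$ are the negative counterexamples so far. By (3), the $b_i$ form a fooling set. Each positive counterexample adds to some $H_i$ a new term $\mathit{cube}_{b_i}(z)$, with $z$ locally $b_i$-minimal. So there are at most $\mathrm{ess}(\varphi)(2^\kappa+1)$ counterexamples in total.

## 6 Short Sums From Small Fooling Sets

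We now prove the converse that was used in Theorem 2.

**Theorem 4.** *Let $E=\mathrm{ess}(\varphi)+\mathrm{ess}(\neg\varphi)$. Then $|\varphi|_{\rm sum}\le(n+1)^{9\log^2E}$.*

The proof witnesses large sum size by a tree of restrictions of full degree, an idea due to Chattopadhyay, Dahiya and Lovett [5,6]. We give a self-contained construction of such a tree, and then extract a fooling set from it.

For a real-valued function $g$ with first variable $p$, let $g_0,g_1$ be its restrictions to $p=0$ and $p=1$, and let $g_*=g_1-g_0$. Call these the *children* of $g$. Define the *rank* of $g$ recursively:

- The zero function has rank $-1$.
- A nonzero function of no variables has rank 0.
- Any other function has the largest rank of its children, plus one if all three children have the same rank.

**Lemma 7.** *A function of $j$ variables and rank $r$ is a linear combination of at most $\sum_{i=0}^r\binom ji$ cubes.*

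*Proof.* We use induction on $j$; the zero function and the case $j=0$ are immediate. The identities
$$g=(1-p)g_0+pg_1=g_0+pg_*=g_1-(1-p)g_*$$
express $g$ through any two of its children. Choose two children of smallest rank. One has rank at most $r-1$ and the other has rank at most $r$. Pascal's rule completes the induction. ∎

*Proof of Theorem 4.* Let $r$ be the rank of $\varphi$. The case $r\le0$ is immediate from Lemma 7. Otherwise that lemma gives $|\varphi|_{\rm sum}\le(n+1)^r$, so it suffices to show that $E\ge2^{\sqrt r/3}$.

*The tree.* Start at $\varphi$ and descend through all $n$ variables. If the three children have equal rank, *branch* by choosing one of them uniformly. Otherwise move to a fixed child of largest rank. The current function stays nonzero, and its rank drops by one exactly at the branching steps. These steps therefore form a complete ternary tree of depth $r$, with nodes labeled by variables.

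A leaf $\xi$ determines a word in $\{0,1,*\}^n$. Restrict $\varphi$ by the 0's and 1's of this word. The nonzero constant reached at $\xi$ is the coefficient, in this restriction, of the product of all the starred variables. Because $g_*=g_1-g_0$, any star can be replaced by one of 0 and 1 so that this coefficient stays nonzero. Do this for the stars chosen at non-branching steps.

We obtain a subcube that agrees with the branching choices of $\xi$. Its dimension $k(\xi)$ is the number of branching stars, and $\varphi$ has degree $k(\xi)$ on it. By (2), the subcube contains a state $z_\xi$ at which at least $\sqrt{k(\xi)}$ of its free variables are sensitive.

*Extracting a fooling set.* For a node $v$ and a leaf $\xi$ below it, consider the variables at which the path from $v$ to $\xi$ takes a branching star. Let $d_v(\xi)$ be the number of these that are sensitive at $z_\xi$. For a set $\Lambda$ of leaves below $v$, put
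$$W_v(\Lambda)=\sum_{\xi\in\Lambda}\Pr[\xi\mid v]\,2^{d_v(\xi)}.$$
We claim that if $z_\xi\not\models\varphi$ for all $\xi\in\Lambda$, then these states include a fooling set of size at least $W_v(\Lambda)$.

This is clear when $v$ is a leaf. Let $v$ be labeled by $p$, and let $Y_0,Y_1$ be the weights of the parts of $\Lambda$ below its 0-child and 1-child. Split the part below the $*$-child into three sets:

- the leaves where $p$ is not sensitive at $z_\xi$, of weight $D$;
- the leaves where $p$ is sensitive and $z_\xi[p]=0$, of weight $D_0$;
- the leaves where $p$ is sensitive and $z_\xi[p]=1$, of weight $D_1$.

All five weights are measured at the respective child, so
$$W_v(\Lambda)=\tfrac13(Y_0+Y_1+D+2D_0+2D_1).$$

Suppose that $z$ is counted in $D_0$ and $z'$ is counted in $Y_1$. They differ on $p$, and flipping $p$ in $z$ gives a model of $\varphi$ in $[z,z']$. So fooling sets drawn from these two parts are disjoint, and their union is a fooling set. The same holds for $D_1$ and $Y_0$. By induction, there are fooling sets of sizes at least
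$$D_0+Y_1,\qquad D_1+Y_0,\qquad D+D_0+D_1.$$
The average of these three numbers is $W_v(\Lambda)$, which proves the claim.

The same claim holds for $\neg\varphi$. Apply both at the root, splitting the leaves according to $\varphi(z_\xi)$. For a uniformly random leaf we have $\mathbb E\,k(\xi)=r/3$ and $\sqrt{k(\xi)}\ge k(\xi)/\sqrt r$. By convexity,
$$E\ge\mathbb E\,2^{\sqrt{k(\xi)}}\ge2^{\sqrt r/3}.\qquad∎$$

## 7 Summary of the Equivalence

Theorems 3 and 4 and Lemma 1 show that, for non-constant $I$, the logarithms of the following quantities are polynomially related, up to powers of $\log n$:
$$|I|_{\rm sum}+1,\qquad\mathrm{ess}(I)+\mathrm{ess}(\neg I),\qquad\mathrm{cost}(I)+\mathrm{cost}(\neg I).$$
In particular, if CDNF-ITP and its dual always finish on $I$ within quasi-polynomially many *iterations*, then all the monotonizations they compute have quasi-polynomial size as well. Example 1 shows that $|I|_{\rm cnf}+|I|_{\rm dnf}$ cannot be added to this list.

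## 8 Related Work

***Inference under the fence condition.*** Feldman, Sagiv, Shoham and Wilcox [8] introduced the condition. Their one-sided guarantees concern invariants with a short CNF or DNF and a known monotone basis. Feldman and Shoham [9] removed the need for a known basis when both normal forms are short. The algorithm studied here and Theorem 1 are theirs. Our bound depends on their output-sensitive monotonization, since in Example 1 the monotonizations are small while $|I|_{\rm dnf}$ is not. When both normal forms have polynomial size, their bound remains the better one.

***Learning sums of cubes.*** Sums of cubes can be learned in polynomial time as multiplicity automata [1]. That learner makes unrestricted membership queries, which [8] implements under the *two-sided* fence condition. Theorem 2(1) needs only one side. Remark 2 concerns the reach of Bshouty's algorithm and its depth-three hypotheses; learnability of the class was already known.

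***Fooling sets.*** The measure $\mathrm{ess}$ comes from [4], and Hellerstein and Kletenik [11] showed that its ratio to the CNF size can be exponentially small. The terms of a minimal DNF for $\mathcal M_b(\varphi)$, where $b\not\models\varphi$, correspond to the minimal sensitive blocks at $b$, whose number was studied by Kulkarni and Tal [14].

***Sparsity.*** The closest work on Boolean functions is by Chattopadhyay, Dahiya and Lovett. In [5] they derive lower bounds on generalized sparsity from *separating sets*, a special kind of fooling set, and relate sparsity to decision tree size for monotone functions. They note that the sink function rules out such a relation in general. Theorem 3 treats arbitrary fooling sets, whose separating models may be far from both endpoints. We are not aware of an earlier bound for these, or of an earlier depth-three upper bound in terms of sum size. In [6] the same authors relate exact and pointwise approximate sum size quasi-polynomially, so our characterization also holds for the approximate measure. For polynomials without negated variables, Knop, Lovett, McGuire and Yuan [13] obtain shallow AND-decision trees.

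***Techniques.*** The use of random restrictions together with (1) follows [5,13]. The choice of distribution in Lemma 4 is in the spirit of conditioning arguments with an entropy potential, such as correlation rounding [16].

## 9 Conclusion

Under the forwards fence condition, CDNF-ITP is quasi-polynomial on short sums of cubes, including invariants that no algorithm with CNF or DNF output can write down in quasi-polynomial time. Among classes closed under negation, quasi-polynomial sum size is exactly what a quasi-polynomial worst-case guarantee requires.

Two questions remain. Our converse assumes that both the algorithm and its dual are efficient, and we do not know whether small $\mathrm{cost}(I)$ alone forces small sum size. There is also a wide gap between the exponent in Theorem 3 and the lower bound in Remark 1.
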